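# Finite and infinite bounds in dynamic random coefficient models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee (2026) showed that short panels with individual-specific coefficients on predetermined regressors give finite bounds on the mean coefficient, even if the support of the coefficients is unrestricted. This paper determines how far that conclusion extends. I assume that the data have a bounded density with polynomially decaying tails, that the true coefficients have finite moments, and that the joint density of coefficients and data is bounded below near a constant history. In the AR(1) model with an intercept, observed at dates $0,\dots,T$, the sharp identified set of the $h$-th moment of the autoregressive coefficient is bounded if and only if $h<T(T-1)/2$. Upper bounds that are continuous functions of finitely many finite-variance moments of the data exist if and only if $h<T(T-1)/4$, and they then come arbitrarily close to the sharp bound. I obtain the corresponding thresholds for the largest autoregressive root with any number of lags and polynomial trends. The first threshold stays quadratic in $T$ with strictly exogenous covariates. With a predetermined covariate it falls to $T-d+1$, where $d\le T$ is the number of random coefficients.

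## 1 Introduction

Panel data models with individual-specific coefficients let the persistence of earnings, or the response of consumption to wealth, differ across households. The simplest case is

$$
Y_{it}=\alpha_i+\beta_iY_{i,t-1}+\varepsilon_{it},\qquad \mathbb E(\varepsilon_{it}\mid \alpha_i,\beta_i,Y_{i0},\dots,Y_{i,t-1})=0,\qquad t=1,\dots,T. \tag{1}
$$

The moment $\mathbb E(\beta_i^h)$ is the average response to a unit shock after $h$ periods.

Chamberlain (2022) showed that feedback from outcomes to regressors can destroy point identification of a mean coefficient. Lee (2026) showed that the data nevertheless restrict the mean to a finite interval, with no assumption on the support of the coefficients, and he gave such an interval in closed form. Bonhomme (2026) surveys this work. Lee's conditions are sufficient ones. In (1) with, say, Gaussian errors, his mean bounds use a moment that is infinite unless $T\ge4$, and his inference procedure needs $T\ge6$. His upper bounds on second moments assume a compact support for the coefficients. It is natural to ask whether these limits come from the method or from the model.

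This paper answers that question for continuous data. The maintained assumptions are an upper bound on the density of the data, a lower bound on the joint density of data and coefficients near a constant history, and finite moments of the true coefficients. The researcher does not restrict the support of the coefficients. There are three main results.

First, I find which moments have finite bounds. In (1), the largest share of individuals with $|\beta_i|\ge x$ that is compatible with the data has exact order $x^{-\kappa}$, where

$$
\kappa=T(T-1)/2 .
$$

The sharp identified set of $\mathbb E(\beta_i^h)$ is bounded if and only if $h<\kappa$. With $T=2$, the identified set of the mean is the whole real line. With $T=3$, the mean and the variance have finite bounds, while the third moment can be any real number. With $T=15$, as in Lee's application, average impulse responses have finite bounds up to horizon 104 and at no later horizon. These statements hold at every data generating process that satisfies the assumptions.

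Second, I compute the exponent for the largest autoregressive root in models with several lags, polynomial trends and covariates, all with random coefficients. It is quadratic in $T$ as long as lagged outcomes are the only predetermined regressors. One further predetermined covariate lowers it to $T-d+1$, where $d$ is the number of coefficients. In all these models the mean of a slope is completely unidentified when $T=d$ and has finite bounds when $T\ge d+1$.

Third, I characterize when bounds of Lee's type exist, by which I mean continuous functions of finitely many moments with finite variance. If $2h<\kappa$, such bounds approach the sharp bounds. If $2h\ge\kappa$, there is no upper bound of this type. For $\kappa/2\le h<\kappa$, therefore, the identified set is bounded, but no refinement of this type can supply an upper bound.

Several related papers use stronger assumptions. Under strict exogeneity, Graham and Powell (2012) identify the mean when $T=d$. They, Sasaki and Ura (2021), and Pesaran and Yang (2023) study the irregularity caused by individuals with nearly collinear regressors. The exponent $T-d+1$ is familiar in that setting, since it governs the smallest singular value of a $T\times d$ random matrix (Rudelson and Vershynin, 2009). In dynamic models, Pesaran and Yang (2024) point-identify a number of moments that is linear in $T$, using stationarity and independence between persistence and error variance. Tang and Yu (2026) point-identify the coefficient distribution using covariates that are independent of coefficients and errors given the initial condition. I know of no earlier result that gives the quadratic exponents, or a necessary and sufficient condition for finite bounds under Lee's restrictions.

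Section 2 sets up the model. Section 3 gives the identification results, and Section 4 treats bounds based on finitely many moments. Section 5 concludes. Proofs are in the Appendix.

## 2 Model and motivating examples

I drop the individual index and consider

$$
Y_t=D_t'\alpha+Z_t'\gamma+\sum_{l=1}^p\beta_lY_{t-l}+X_t'\delta+\varepsilon_t=R_t'B+\varepsilon_t,\qquad t=1,\dots,T. \tag{2}
$$

Here $D_t=(1,t,\dots,t^{q-1})'$ with $q\ge1$, the vector $Z_t$ is strictly exogenous, and $X_t$ is predetermined. The vector $R_t\in\mathbb R^d$ stacks all regressors and $B\in\mathbb R^d$ stacks their random coefficients. Following Lee (2026), the errors are integrable and satisfy

$$
\mathbb E(\varepsilon_t\mid B,Z_1,\dots,Z_T,R_1,\dots,R_t)=0 . \tag{3}
$$

The observed vector $W\in\mathbb R^L$ consists of $Y_{1-p},\dots,Y_T$ and of $Z_t,X_t$ for $t=1,\dots,T$. Throughout, $n=T-d\ge0$, $|\cdot|$ is the Euclidean norm, and $\Delta$ is the first difference in time.

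There are three dynamic designs, each with its own exponent $\kappa$.

| Design | Regressors besides $D_t$ | $\kappa$ | $\kappa$ for $n=0,1,2,3,4$ |
|---|---|---|---|
| 1 | $p\ge1$ lags only | $(n+1)(n+2)/2$ | 1, 3, 6, 10, 15 |
| 2 | $p\ge1$ lags and $Z_t$, no $X_t$ | $1+n(n+1)/2$ | 1, 2, 4, 7, 11 |
| 3 | $X_t$, with or without lags and $Z_t$ | $n+1$ | 1, 2, 3, 4, 5 |

*Table 1: Designs and exponents.*

**Example 1 (Earnings).** Model (1) is Design 1 with $p=q=1$, so $\kappa=T(T-1)/2$. Adding an individual linear trend, as in models with heterogeneous income profiles, gives $q=2$ and $\kappa=(T-1)(T-2)/2$.

**Example 2 (Consumption).** Lee's consumption equation has an intercept, strictly exogenous earnings and predetermined assets. This is Design 3 with $d=3$, so $\kappa=T-2$.

Let $\mathcal M$ be the set of all laws $Q$ of $(B,W)$ that satisfy (2), (3) and $\mathbb E_Q|W|<\infty$. Write $Q_W$ for the marginal law of $W$. Let $P\in\mathcal M$ be the true law, and put $\mathcal M(P)=\{Q\in\mathcal M:Q_W=P_W\}$. The sharp identified set of $\mathbb E\,m(B)$ is

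$$
I(m)=\{\mathbb E_Q\,m(B):\ Q\in\mathcal M(P),\ \mathbb E_Q|m(B)|<\infty\}.
$$

It is an interval, because $\mathcal M(P)$ is convex.

A *slope vector* is a nonzero $e\in\mathbb R^d$ whose entries on $\alpha$ are zero. For $p\ge1$, let $\rho(b)$ be the largest modulus of a root of $z^p-\beta_1z^{p-1}-\dots-\beta_p$. Define the impulse responses by $\psi_0=1$ and $\psi_h=\sum_{l=1}^p\beta_l\psi_{h-l}$, with $\psi_h=0$ for $h<0$. For an integer $h\ge1$, I say that $m$ has *order $h$* in either of two cases:

- $p\ge1$, and $m(b)$ is $\rho(b)^h$, $\beta_1^h$ or $\psi_h(b)$;
- the model is in Design 3, and $m(b)=(e'b)^h$ for a slope vector $e$.

**Assumption 1.** $P_W$ has a density bounded by a constant times $(1+|w|)^{-L-3}$.

**Assumption 2.** $B$ has finite moments of all orders under $P$. There are an open ball $O\subset\mathbb R^d$, a cube $\mathcal K=[-\bar w,\bar w]^L$ with $\bar w>0$, and $c_P>0$ such that $P$ dominates $c_P$ times Lebesgue measure on $O\times\mathcal K$.

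Assumption 2 is a local form of the positive-density condition in Lee's Proposition 1. Centering the cube at zero is a normalization. Any history that is constant over time would do, since shifting each series by a constant only redefines the intercept. Both assumptions hold if $B$ is uniform on a box and, given $B$, the data are Gaussian with a mean and a nonsingular covariance that are continuous on the closed box. In particular, every individual's true process may be stable.

## 3 Identification of the moments

The first subsection states the main theorem. The next two present its upper and lower bounds, and the last considers measurement error.

### 3.1 The threshold

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m$ have order $h$.*

*(a) There are $c,C>0$ and $Q^*\in\mathcal M(P)$ such that, for all $x\ge1$,*

$$
c\,x^{-\kappa}\le Q^*\big(|m(B)|\ge x^h\big)\le\sup_{Q\in\mathcal M(P)}Q\big(|m(B)|\ge x^h\big)\le C\,x^{-\kappa}.
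$$

*(b) If $h<\kappa$, then $I(m)$ is bounded. If $h\ge\kappa$, then $I(m)$ is unbounded above, and $I(m)=\mathbb R$ when in addition $h$ is odd and $m$ is not $\rho^h$.*

*(c) Suppose that $h\ge\kappa$ and that $B$ is bounded under $P$. If the researcher imposes $|B|\le x$, the sharp upper bound has exact order $x^{h-\kappa}$ as $x\to\infty$ when $h>\kappa$, and exact order $\log x$ when $h=\kappa$.*

By part (c), any finite upper bound at or beyond the threshold is a product of the assumed support. For first moments, the threshold is the same for every slope in every design.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $e$ be a slope vector. The sharp identified set of $\mathbb E(e'B)$ equals $\mathbb R$ if $T=d$ and is bounded if $T\ge d+1$.*

Lee's Proposition 1 says that the mean of $\beta_i$ in (1) is not point-identified when $T=2$. Under the present assumptions, the data in that case exclude no value of the mean.

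### 3.2 Finite bounds

The idea is easiest to see in (1). Given $B$, the $j$-step forecast made at date $s$ equals $\beta^jY_s$ plus a term that does not depend on $s$. Subtracting two such forecasts gives, for $j=1,\dots,T-1$,

$$
\beta^j\,\Delta Y_{T-j}=\mathbb E(Y_T\mid B,Y_0,\dots,Y_{T-j})-\mathbb E(Y_{T-1}\mid B,Y_0,\dots,Y_{T-j-1}). \tag{4}
$$

By Jensen's inequality, the right side is on average no larger than the observed outcomes. An individual with $|\beta|\approx x$ must therefore typically have $|\Delta Y_{T-j}|$ of order at most $x^{-j}$ for every $j$. With a bounded density, such histories have probability of order at most $x^{-1}x^{-2}\cdots x^{-(T-1)}=x^{-\kappa}$. One-step forecasts alone would give only $x^{-(T-1)}$. The reasoning is a finite-horizon version of solving an unstable root forward, as in Blanchard and Kahn (1980).

For the general model, let $b_*$ be $b$ without $\alpha$, let $R_{*t}$ be $R_t$ without $D_t$, and put $M=T-q$. For $j=1,\dots,M$, define a size $S(b)$, exponents $a_j$ and bilinear forms $\ell_j(W,v)$ as follows.

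- **Design 1.** $S=\rho$, $a_j=j$, $v\in\mathbb R^p$, and $\ell_j(W,v)=\sum_{l=0}^{p-1}v_l\,\Delta^qY_{T-j-l}$.
- **Design 2.** $S=\rho$, $a_j=j$, $v=(v_0,v_*)\in\mathbb R^{d-q+1}$, and $\ell_j(W,v)=\Delta^q(v_0Y_t-R_{*t}'v_*)$ at $t=T+1-j$.
- **Design 3.** $S(b)=|b_*|$ and $a_j=1$, with $v$ and $\ell_j$ as in Design 2.

**Lemma 1.** *There are a constant $K$ and unit vectors $v(b)$ such that, for every $Q\in\mathcal M$ and $Q$-almost every $b$,*

$$
\sum_{j=1}^M S(b)^{a_j}\,\mathbb E_Q\big(|\ell_j(W,v(b))|\ \big|\ B=b\big)\le K\,\mathbb E_Q\big(|W|\ \big|\ B=b\big).
$$

*In Designs 2 and 3, also $S(b)|v_0(b)|\le K$.*

Put $H=1+K|W|$. Let $\widehat S$ be the supremum of all $x\ge0$ for which some unit vector $v$ satisfies

$$
x^{a_j}|\ell_j(W,v)|\le H\quad\text{for all }j,\qquad\text{and, in Designs 2 and 3,}\qquad x|v_0|\le K. \tag{5}
$$

The statistic $\widehat S$ depends only on the individual's own time series.

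**Proposition 2.** *(a) For every $Q\in\mathcal M$ and every nondecreasing $\varphi:[0,\infty]\to[0,\infty]$,*

$$
\mathbb E_Q\,\varphi(S(B))\le\mathbb E_Q\big[H\varphi(\widehat S)\big].
$$

*(b) Under Assumption 1, there is $C$ such that $\mathbb E_P[H^2\mathbf 1(\widehat S\ge x)]\le Cx^{-\kappa}$ for all $x\ge1$.*

Part (a) uses Lee's device of adding a moment restriction to the objective and then maximizing out the coefficients. The new ingredient is the restriction in Lemma 1. Part (a) needs only first moments, and it also holds for discrete data. In (1), the same proof applied to (4) gives the closed form

$$
\mathbb E|\beta|^h\le\mathbb E\left[H_0\min_{1\le j\le T-1}\left(\frac{H_0}{|\Delta Y_{T-j}|}\right)^{h/j}\right],\qquad H_0=1+(T-1)(|Y_T|+|Y_{T-1}|). \tag{6}
$$

Under Assumption 1, the right side is finite for all $h<T(T-1)/2$. The constants in (6) have not been optimized.

### 3.3 Failure of finite bounds

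The lower bound has two ingredients. The first is a supply of populations with very large coefficients and bounded data.

**Lemma 2.** *Fix a slope vector $e$ and a cube centered at the origin of $\mathbb R^L$. There are $c,C,j_0>0$ and laws $Q_j^+,Q_j^-\in\mathcal M$, for integers $j\ge j_0$, with the following properties.*

*(a) Under $Q_j^\pm$, $W$ lies in the cube and has a density at most $C2^{j\kappa}$. For each sign, these densities are positive on disjoint sets as $j$ varies.*

*(b) Under $Q_j^\pm$, $|B|\le C2^j$ and $\pm e'B\ge c2^j$ almost surely.*

In (1), such a population has $\beta=\lambda=\pm2^j$, starts at its own steady state, and receives a shock of order $|\lambda|^{t-T}$ at date $t$. Each shock has grown only to order one when the panel ends.

By part (a), the measure $\sum_j2^{-j\kappa}Q_j^+$ has a bounded data density, so a small multiple of it fits under $P_W$. This does not yet give observational equivalence, because the individuals who remain must also satisfy (3). The second ingredient shows that they can be made to. I say that a finite measure satisfies (3) if $\varepsilon_t$ integrates to zero against every bounded function of the conditioning variables.

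**Proposition 3.** *Under Assumption 2, there is $c_0>0$ with the following property. For every Borel function $u$ that vanishes outside $\mathcal K$ and has $|u|\le c_0$, there is a nonnegative measure $P^u$ that satisfies (3) and has data marginal $P_W(dw)-u(w)\,dw$. The difference $P^u-P$ has a density that vanishes outside $O\times\mathcal K$ and is at most $c_P$ in absolute value.*

Thus the model places no equality restrictions on the data density inside the cube. No smoothness of $u$ is required. This matters, because the populations in Lemma 2 occupy thinner and thinner sets. Bonhomme, Dano and Graham (2023) use a related local argument to prove non-identification in binary choice models with feedback.

### 3.4 Extension to outcomes measured with error

Earnings models usually include a transitory component. Lee (2026, Appendix B.6) handles it by assuming that its distribution is known. A mean restriction alone would not preserve finite bounds, however small the component and however long the panel.

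**Proposition 4.** *Consider Design 1, let $P$ satisfy Assumption 2, and fix $s_0>0$. Enlarge the model so that the researcher observes $W+\upsilon$, where $(B,W)$ has a law in $\mathcal M$, $|\upsilon_t|\le s_0$, and $\mathbb E(\upsilon_t\mid B,W,(\upsilon_s)_{s\ne t})=0$. If the observed law is $P_W$, the identified set of $\mathbb E(\beta_1)$ is $\mathbb R$.*

## 4 Bounds based on finitely many moments

Lee's mean bounds are smooth functions of a few moments of the data, and his inference rests on a central limit theorem for their sample analogues. This section asks what any bound of that type can achieve.

Call $\Phi(\mathbb E_P\,g(W))$ a *regular upper bound* for $\mathbb E\,m(B)$ if three conditions hold:

1. $g$ is a finite vector of functions with $\mathbb E_P|g(W)|^2<\infty$.
2. $\Phi$ is finite and continuous at $\mathbb E_P\,g(W)$.
3. $\mathbb E_Q\,m(B)\le\Phi(\mathbb E_Q\,g(W))$ for every $Q\in\mathcal M$ with $Q_W\ll P_W$ under which $m(B)$ and $g(W)$ are integrable.

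Regular lower bounds are defined symmetrically. Both $g$ and $\Phi$ may be tailored to $P$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $m$ have order $h$.*

*(a) If $2h<\kappa$, the infimum of the regular upper bounds is $\sup I(m)$, and the supremum of the regular lower bounds is $\inf I(m)$. It suffices to take $g$ scalar and $\Phi$ the identity.*

*(b) If $2h\ge\kappa$, there is no regular upper bound.*

Part (a) is an existence result. An explicit regular bound in the same range, with no claim to sharpness, follows from Proposition 2, since $H\widehat S^{\,h}$ then has finite variance. Part (b) uses condition 3 only for mixtures of $P$ with compactly supported laws that have a bounded data density. A share of order $x^{-\kappa/2}$ of individuals can be given coefficients of size $x$ at a bounded cost in the $L^2$ norm of the data density. This moves the parameter by order $x^{h-\kappa/2}$.

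Table 2 translates the two theorems into panel lengths.

| Design | Mean: finite | Mean: regular | Second moment: finite | Second moment: regular |
|---|---|---|---|---|
| 1 | $d+1$ | $d+1$ | $d+1$ | $d+2$ |
| 2 | $d+1$ | $d+2$ | $d+2$ | $d+3$ |
| 3 | $d+1$ | $d+2$ | $d+2$ | $d+4$ |

*Table 2: The smallest $T\ge d$ at which a finite, or a regular, upper bound exists under Assumptions 1 and 2. The coefficient is $\beta_1$ in Designs 1 and 2, and any slope in Design 3.*

For comparison, return to (1). Lee's Theorem 1 and Proposition 2 involve the mean of $1/\sum_{t=0}^{T-1}(Y_t-\bar Y)^2$, where $\bar Y$ is the average of $Y_0,\dots,Y_{T-1}$. The denominator is a quadratic form of rank $T-1$. Under Assumption 2, its reciprocal has infinite mean for $T\le3$ and infinite second moment for $T\le5$. The bound (6) on the mean is finite and regular at $T=3$, and no finite bound exists at $T=2$.

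For second moments, Lee's Proposition 6 assumes compact support and that the smallest eigenvalue of $\sum_tR_tR_t'$ is bounded away from zero. The eigenvalue condition fails under Assumption 2. The alternative in his Appendix B.4 drops it but keeps the compact support. The bound (6) needs neither condition. It is finite at $T=3$ and regular at $T=4$, and both numbers are the smallest possible.

## 5 Conclusion

Under Assumptions 1 and 2, one exponent describes the reach of Lee's finite bounds for the parameters studied here. Moments of order below $\kappa/2$ have regular bounds that approach the sharp ones. Moments of order at least $\kappa/2$ and below $\kappa$ have bounded identified sets but no regular upper bound. Higher moments have no finite upper bound. The exponent is quadratic in $T$ when the model restricts the conditional mean of every predetermined regressor, and linear when a covariate has unrestricted feedback.

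Two questions remain open. In Designs 1 and 2, I have not determined the threshold for higher moments of slopes other than $\beta_1$. I have also not given a data-driven choice of the nearly sharp statistic in Theorem 2(a).

## Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line. I use two elementary facts.

First, every $m$ of order $h$ is continuous and satisfies

$$
|m(b)|\le C\big(1+S(b)^h\big). \tag{7}
$$

In Designs 1 and 2, this follows from $|\beta_l|\le\binom pl\rho^l$ and the recursion for $\psi_h$. In Design 3, it follows from $\rho\le1+\sum_l|\beta_l|$ and the fact that $\psi_h$ is a polynomial of degree $h$.

Second, let $k\ge0$ and $y_t=t^{q+k-1}$. Then

$$
\text{the entries of }(D_t',y_{t-1},\dots,y_{t-k})\text{ are linearly independent on any }q+k\text{ dates.} \tag{8}
$$

Indeed, the $q$-th derivatives of the $k$ lags are nonzero multiples of the independent polynomials $(t-l)^{k-1}$, $l=1,\dots,k$. The entries therefore form a basis of the polynomials of degree below $q+k$.

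**Proof of Lemma 1.** Work under the conditional law given $B=b$, with expectation $\mathbb E$. For almost every $b$, this law has $\mathbb E|W|<\infty$ and satisfies (3).

*Design 3.* Take $v(b)=(1,b_*)/|(1,b_*)|$. Since $\Delta^qD_t=0$,

$$
\ell_j(W,v(b))=\Delta^q\varepsilon_t\,/\,|(1,b_*)|,\qquad t=T+1-j. \tag{9}
$$

Jensen's inequality gives $\mathbb E|R_t'b|\le\mathbb E|Y_t|$, hence $\mathbb E|\varepsilon_t|\le2\mathbb E|W|$. Both claims follow because $S(b)\le|(1,b_*)|$.

*Designs 1 and 2.* Let $\lambda\in\mathbb C$ be a root of modulus $\rho$, and factor

$$
1-\sum_{l=1}^p\beta_lz^l=(1-\lambda z)\sum_{l=0}^{p-1}\chi_lz^l,\qquad\chi_0=1 .
$$

Put $V_t=\sum_l\chi_lY_{t-l}$ for $t=0,\dots,T$. Then $|V_t|\le|\chi||W|$ and $V_t=\lambda V_{t-1}+D_t'\alpha+Z_t'\gamma+\varepsilon_t$. Let $\mathbb E_s$ condition further on all the $Z_t$ and on outcomes up to date $s$. By (3),

$$
\mathbb E_sV_{s+j}=\lambda^jV_s+\sum_{l=1}^j\lambda^{j-l}\big(D_{s+l}'\alpha+Z_{s+l}'\gamma\big),\qquad 0\le s\le s+j\le T. \tag{10}
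$$

In Design 1, the sum in (10) is a polynomial in $s$ of degree below $q$. Taking $q$ differences in $s$ at $s=T-j$ gives

$$
\lambda^j\Delta^qV_{T-j}=\sum_{l=0}^q(-1)^l\binom ql\,\mathbb E_{T-j-l}V_{T-l}.
$$

Hence $\rho^j\,\mathbb E|\Delta^qV_{T-j}|\le2^q|\chi|\,\mathbb E|W|$. One of the real vectors $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ has norm at least $|\chi|/2$. Let $v(b)$ be that vector, normalized. Then $|\ell_j(W,v(b))|\le2|\Delta^qV_{T-j}|/|\chi|$, which proves the claim.

In Design 2, take $v(b)$ as in Design 3. Equation (10) gives $\lambda^k\varepsilon_s=\mathbb E_sV_{s+k}-\mathbb E_{s-1}V_{s+k}$ for $1\le s\le s+k\le T$. Apply this with $k=j-1$ and $s=t-q,\dots,t$, where $t=T+1-j$, to obtain

$$
\rho^{j-1}\,\mathbb E|\Delta^q\varepsilon_t|\le2^{q+1}|\chi|\,\mathbb E|W| .
$$

For polynomials of bounded degree, the coefficient norm of a product is at least a constant times the product of the norms. This holds by compactness, since a product of nonzero polynomials is nonzero. Therefore $|(1,b_*)|\ge c\rho|\chi|\ge c\rho$. Together with (9), this proves both claims. $\square$

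The proof of Proposition 2 uses a volume estimate. It says that a free unit vector in $\mathbb R^r$ can absorb at most the $r-1$ tightest constraints. Empty products equal one.

**Lemma 3.** *Let $\ell_1,\dots,\ell_M$ be bilinear forms on $\mathbb R^L\times\mathbb R^r$, with $M\ge\max(1,r-1)$. Suppose that $w\mapsto(\ell_j(w,v))_{j\le M}$ is onto $\mathbb R^M$ for each $v\neq0$. Let $A\ge1$ and $1\ge\tau_1\ge\dots\ge\tau_M>0$. Let $\mathcal E$ be the set of $w$ with $|w|\le1$ for which some unit $v$ satisfies $|\ell_j(w,v)|\le A\tau_j$ for all $j$. Then*

$$
\operatorname{vol}(\mathcal E)\le C\,\tau_1\cdots\tau_{M-r+1},
$$

*where $C$ does not depend on the $\tau_j$. If $v$ must also satisfy $|v_0|\le A\tau_1$, the bound holds with one more factor $\tau_1$.*

*Proof.* Let $\pi=\tau_{M-r+2}\cdots\tau_M$ be the product of the $r-1$ smallest widths. Fix $w\in\mathcal E$ and a corresponding $v$. Define a linear map $F$ on $v^\perp$ whose components are the $r-1$ coordinates in an orthonormal basis, the forms $\ell_j(w,\cdot)/\tau_j$, and, in the second case, the form $u\mapsto u_0/\tau_1$.

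By Hadamard's inequality, every minor of $F$ of size $r-1$ is at most $C/\pi$ in absolute value. The Cauchy–Binet formula gives $\det(F'F)\le C/\pi^2$. The ellipsoid $\{u\in v^\perp:|Fu|\le1\}$ thus has $(r-1)$-dimensional volume at least $c\pi$. The vectors $\tilde v=sv+u$, with $s\in[1,2]$ and $u$ in this ellipsoid, fill a volume of at least $c\pi$. They satisfy

$$
1\le|\tilde v|\le3,\qquad|\ell_j(w,\tilde v)|\le3A\tau_j\ \text{ for all }j,\qquad\text{and, in the second case,}\quad|\tilde v_0|\le3A\tau_1. \tag{11}
$$

So the pairs $(w,\tilde v)$ that satisfy $|w|\le1$ and (11) have volume at least $c\pi\operatorname{vol}(\mathcal E)$.

Now fix $\tilde v$ instead. By surjectivity and compactness, the $M$ singular values of $w\mapsto(\ell_j(w,\tilde v))_j$ are bounded away from zero on $1\le|\tilde v|\le3$. The admissible $w$ therefore have volume at most $C\tau_1\cdots\tau_M$. The admissible $\tilde v$ have volume at most $C$, or at most $C\tau_1$ in the second case. Fubini's theorem completes the proof. $\square$

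**Proof of Proposition 2.** By compactness of the unit sphere, $\widehat S\ge x$ holds exactly when (5) holds at $x$ for some unit $v$. This defines a closed set of $w$.

(a) Fix $b$ and put $F=\sum_jS(b)^{a_j}|\ell_j(W,v(b))|$. If $F\le H$, then $v(b)$ satisfies (5) at $x=S(b)$. Hence $H-F\le H\mathbf 1(\widehat S\ge S(b))$. By Lemma 1,

$$
1\le\mathbb E_Q(H-F\mid B=b)\le\mathbb E_Q\big(H\mathbf 1(\widehat S\ge S(b))\mid B=b\big).
$$

Multiply by $\varphi(S(b))$, use the monotonicity of $\varphi$, and integrate over $b$.

(b) I first check surjectivity. If $v\ne0$, at least one observed series enters $\ell_1,\dots,\ell_M$ through a nonzero lag polynomial evaluated at $M$ consecutive dates. Set the other series to zero. Any values of the $\ell_j$ can then be attained by solving recursively for that series.

Let $k\ge0$. If $|w|\le2^k$ and $\widehat S(w)\ge x$, then $2^{-k}w$ belongs to the set in Lemma 3, with $A=1+K$ and $\tau_j=x^{-a_j}$. In Design 1, $r=p$ and $M-r+1=n+1$, so the resulting exponent is $1+\dots+(n+1)$. In Designs 2 and 3, $r=d-q+1$ and $M-r+1=n$, and the extra factor applies. The exponents are then $1+(1+\dots+n)$ and $1+n$. In each design,

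$$
\operatorname{vol}\{w:|w|\le2^k,\ \widehat S(w)\ge x\}\le C\,2^{kL}x^{-\kappa}.
$$

Summing over dyadic shells and using Assumption 1 gives

$$
\mathbb E_P\big[H^2\mathbf 1(\widehat S\ge x)\big]\le C\sum_{k\ge0}2^{2k}\,2^{-k(L+3)}\,2^{kL}x^{-\kappa}\le Cx^{-\kappa}.\qquad\square
$$

**Proof of Lemma 2.** It suffices to keep $W$ bounded uniformly in $j$. Multiplying $W$ and $\alpha$ by one small constant then places $W$ in the cube, preserves the model, and leaves the slopes unchanged.

In each design I construct $B=b^0(U)+\lambda b^1(U)$ with $2^{j-1}<|\lambda|\le2^j$. Here $U$ is a subvector of $W$, uniform on a fixed compact cube $\mathcal U$. The functions $b^0,b^1$ are continuous on $\mathcal U$, and $e'b^1$ does not vanish there. Property (b) then holds for large $j$, once the sign of $\lambda$ is chosen suitably. All random draws below are mutually independent.

*Design 1.* Put $G_t=(D_t',Y_{t-1},\dots,Y_{t-p+1})'\in\mathbb R^{d-1}$ and $U=(Y_{1-p},\dots,Y_{d-2})$. By (8) with $k=p-1$, the vectors $G_0,\dots,G_{d-2}$ are linearly independent on a nonempty open set of $U$. On that set, let $\omega=\omega(U)$ solve $Y_t=G_t'\omega$ for $t=0,\dots,d-2$. Put $V_t=Y_t-G_t'\omega$ for all $t\ge0$. The recursion $V_t=\lambda V_{t-1}+\varepsilon_t$ reads

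$$
Y_t=G_t'\omega+\lambda(Y_{t-1}-G_{t-1}'\omega)+\varepsilon_t .
$$

This is (2) with $B=b^0+\lambda b^1$, where the slopes of $b^1$ are $(1,-\omega_{q+1},\dots,-\omega_{d-1})$. Thus $e'b^1$ is a nonzero affine function of $\omega$. Every value near a given $\omega(U)$ is also attained, by generating $Y_0,\dots,Y_{d-2}$ recursively from the same earlier values. A suitable cube $\mathcal U$ therefore exists.

Set $\lambda=\pm2^j$. Take $\varepsilon_t=0$ for $t\le d-2$, which agrees with $V_0=\dots=V_{d-2}=0$. For $t\ge d-1$, take $\varepsilon_t=\lambda^{t-T}\xi_t$, with $\xi_t$ uniform on $(-2,-1]\cup[1,2)$. Then (3) holds. For $t\ge d-1$,

$$
V_t=\lambda^{t-T}(\xi_{d-1}+\dots+\xi_t),
$$

so $V_t$, and hence $Y_t$, is bounded uniformly in $j$. Given earlier outcomes, $Y_t$ has a density at most $|\lambda|^{T-t}$. The density of $W$ is therefore at most $C|\lambda|^{0+1+\dots+(n+1)}=C2^{j\kappa}$. Finally, $V_{d-1}$ is the same function of the data for all $j$, and $|V_{d-1}|$ lies in $2^{-j(n+1)}[1,2)$. These intervals are disjoint.

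*Designs 2 and 3.* Let $A_t$ be one coordinate of $Z_t$ in Design 2, or of $X_t$ in Design 3. Let $G_t\in\mathbb R^{d-1}$ collect the other regressors. Let $U$ contain all the data except the pairs $(A_t,Y_t)$ with $t\ge d$. The vectors $G_1,\dots,G_{d-1}$ are linearly independent for some $U$: use (8) with $k=p$, and choose the remaining covariates to complete a basis. For such $U$, let $\omega^0$ and $\omega^1$ solve

$$
Y_t=G_t'\omega^0,\qquad A_t=G_t'\omega^1,\qquad t=1,\dots,d-1 .
$$

Give $A_t$ the coefficient $\lambda$ and $G_t$ the coefficient $\omega^0-\lambda\omega^1$. Then $\varepsilon_t=0$ for $t<d$, and $b^1=(1,-\omega^1)$ in this ordering. Since $A_1,\dots,A_{d-1}$ are free, $\omega^1$ can take any value. A suitable cube $\mathcal U$ again exists.

Draw $1/\lambda$ uniformly on $\pm2^{-j}[1,2)$. Draw $\zeta_d,\dots,\zeta_T$ uniformly on $[1,2]$ and $\xi_{d+1},\dots,\xi_T$ uniformly on $[-1,1]$. Consider the recursion

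$$
A_t=G_t'\omega^1+\zeta_t/\lambda,\qquad Y_t=G_t'\omega^0+\zeta_t+\varepsilon_t,\qquad t=d,\dots,T. \tag{12}
$$

It implies (2), and it produces bounded data from bounded errors. In both designs take $\varepsilon_d=0$. Given $U$, the pair $(A_d,Y_d)$ is then a translate of $(\zeta_d/\lambda,\zeta_d)$ and has a density at most $2^j$. This pair and $U$ determine $\lambda$, so different $j$ give disjoint sets of data.

In Design 3, use (12) with $\varepsilon_t=\xi_t$ for $t>d$. The variables conditioned on in (3) at date $t$ do not involve $\xi_t$, so (3) holds. Each of the $n$ later pairs $(A_t,Y_t)$ has a conditional density at most $2^j$. The density of $W$ is at most $C2^{j(n+1)}$.

In Design 2, first run (12) with all errors zero. This gives the whole path of $A_t$ and an auxiliary outcome path $Y_t^\circ$. Keep the $A_t$, and generate the actual outcomes from (2) with $\varepsilon_t=\lambda^{t-T}\xi_t$ for $t>d$. The coefficients and the entire covariate path are independent of the $\xi_t$, so (3) holds. Since $|\psi_k(B)|\le C|\lambda|^k$, the difference

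$$
Y_t-Y_t^\circ=\sum_{s=d+1}^t\psi_{t-s}(B)\,\varepsilon_s
$$

is bounded uniformly in $j$. Order the remaining data as $A_{d+1},\dots,A_T,Y_{d+1},\dots,Y_T$. Given the preceding variables, $A_t$ has a density at most $|\lambda|$, and $Y_t$ has a density at most $|\lambda|^{T-t}$. The total exponent is $1+n+n(n-1)/2=\kappa$. $\square$

**Proof of Proposition 3.** It suffices to construct a function $\sigma(b,w)$ on $O\times\mathcal K$ such that

$$
|\sigma|\le C\sup|u|,\qquad\int_O\sigma\,db=u,
$$

and the signed measure with density $\sigma$ satisfies (3). One can then subtract this measure from $P$ and take $c_0=c_P/C$.

Angle brackets denote averages of the indicated coordinates over $[-\bar w,\bar w]$. Choose polynomials $\pi_1,\pi_2$ in one variable with

$$
\langle\pi_1\rangle=0,\quad\langle y\pi_1\rangle=1,\qquad\langle\pi_2\rangle=\langle y\pi_2\rangle=0,\quad\langle y^2\pi_2\rangle=1 .
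$$

For a finite linearly independent family in $L^2(O)$, a star denotes the dual basis of its span. Thus $\int_Of^*\tilde f\,db$ equals one if $\tilde f=f$ and zero for every other member $\tilde f$.

*The case $p\ge1$.* Hold the initial outcomes and the entire covariate paths fixed. I verify (3) conditionally on all of them, which is stronger than needed. Write $\langle\cdot\rangle_t$ for the average over $y_t$, and $\langle\cdot\rangle_{>t}$ for the average over $y_{t+1},\dots,y_T$. Define

$$
k_s=1+(R_s'b)\,\pi_1(y_s),\qquad\Pi_t=\prod_{s=t+1}^Tk_s .
$$

Then $\langle k_s\rangle_s=1$ and $\langle k_s(y_s-R_s'b)\rangle_s=0$. Consequently $\langle\Pi_t\rangle_{>t}=1$, and $\langle y_{t+j}\Pi_t\rangle_{>t}$ is the forecast obtained by iterating (2) with zero errors. It has the form

$$
\langle y_{t+j}\Pi_t\rangle_{>t}=f_{tj}(b)+\psi_j(b)\,y_t,\qquad j=1,\dots,T-t,
$$

where $f_{tj}$ depends on the covariates and on outcomes before date $t$, but not on $y_t$.

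For each $t$ and each such history, the polynomials $1$, $f_{tj}$, $\psi_j$, with $1\le j\le T-t$, are linearly independent on $O$. To see this, note that $\psi_j$ has degree exactly $j$ in $\beta_1$ and does not involve the intercept. The derivative of $f_{tj}$ in the intercept is $\psi_0+\dots+\psi_{j-1}$. Differentiating a vanishing linear combination in the intercept shows that the weights on the $f_{tj}$ are zero. Comparing degrees in $\beta_1$ removes the other weights. The Gram matrix is continuous and invertible on a compact set of histories, so the dual functions $1^*,f_{tj}^*,\psi_j^*$ are continuous and uniformly bounded. They do not depend on $y_t$.

Starting from $u_{-1}=u$, I construct $\sigma_t$ and $u_t=u_{t-1}-\int_O\sigma_t\,db$ for $t=0,\dots,T$, so that

$$
\langle u_t\rangle_{>t}=0\qquad\text{and}\qquad\langle y_s\,u_t\rangle_{>t}=0\quad\text{for all }s>t. \tag{13}
$$

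At stage $t$, put $\mu_0=\langle u_{t-1}\rangle_{>t}$ and $\mu_j=\langle y_{t+j}u_{t-1}\rangle_{>t}$ for $j\ge1$. For $j\ge1$, set $\theta_j=0$ if $t=0$, and $\theta_j=\langle y_t\mu_j\rangle_t\,\pi_2(y_t)$ if $t\ge1$. Define

$$
\phi_t=\mu_0\,1^*+\sum_{j=1}^{T-t}\big[(\mu_j-y_t\theta_j)f_{tj}^*+\theta_j\psi_j^*\big],\qquad\sigma_t=\phi_t\Pi_t .
$$

By duality, $\int_O\phi_t\,db=\mu_0$ and $\int_O\phi_t(f_{tj}+\psi_jy_t)\,db=\mu_j$. This is (13) at stage $t$.

Next I check that $\sigma_t$ satisfies (3). At dates $s>t$, this follows from the properties of $k_s$. For $t\ge1$, property (13) at stage $t-1$ gives $\langle\mu_j\rangle_t=0$ for all $j\ge0$, and $\langle y_t\mu_0\rangle_t=0$. By the choice of $\pi_2$, each of $\mu_0$, $\theta_j$ and $\mu_j-y_t\theta_j$ is then orthogonal to both $1$ and $y_t$. Hence $\langle\phi_t\rangle_t=\langle y_t\phi_t\rangle_t=0$ for every $b$. This gives (3) at dates $s\le t$.

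At $t=T$, property (13) says $u_T=0$. Thus $\sigma=\sum_t\sigma_t$ has marginal $u$. Each stage multiplies supremum norms by at most a constant.

*The case $p=0$.* Now $X_t$ is present. Order the variables as $z,x_1,y_1,\dots,x_T,y_T$, and let $x_{t1}$ be the first coordinate of $x_t$. In the dual basis of $\{1,b_1,\dots,b_d\}$, let $\alpha^*$ correspond to the intercept and $\delta^*$ to the coefficient on $x_{t1}$.

Start from $\sigma=u\,1^*$ and correct the dates in increasing order. The *defect* at date $t$, denoted $\Gamma$, is the average of $\sigma\,(y_t-R_t'b)$ over $y_t$ and all later variables. If it vanishes, (3) holds at date $t$. Put

$$
\mu=\int_O\Gamma\,db,\qquad\theta=\langle\mu\rangle_{x_{t1}}\pi_1(x_{t1}),\qquad\phi=(\mu-x_{t1}\theta)\alpha^*+\theta\delta^* .
$$

Then $\int_O\phi\,db=0$, $\int_O\phi R_t'b\,db=\mu$, and $\langle\phi\rangle_{x_{t1}}=0$. Replace $\sigma$ by

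$$
\sigma+\phi-(\Gamma-\phi R_t'b)\,\pi_1(y_t).
$$

Both added terms integrate to zero over $b$, so the marginal remains $u$. They average to zero over $x_{t1}$ and $y_t$ respectively, so earlier defects are unchanged. The new defect at date $t$ is $\Gamma-\phi R_t'b-(\Gamma-\phi R_t'b)=0$. After $T$ steps, $\sigma$ has the required properties. $\square$

**Proof of Theorem 1.** Proposition 2 gives $Q(S(B)\ge x)\le Cx^{-\kappa}$ for all $Q\in\mathcal M(P)$ and $x\ge1$. With (7), this is the upper bound in (a). Integrating the tail shows that $\mathbb E_Q|m(B)|$ is bounded over $\mathcal M(P)$ when $h<\kappa$. Integrating it up to $Cx$ gives the upper bounds in (c).

For the lower bounds, apply Lemma 2 with the cube $\mathcal K$. Use the given $e$ if $m=(e'b)^h$, and otherwise let $e$ select $\beta_1$. Note that $\rho\ge|\beta_1|/p$, and that $\psi_h-\beta_1^h$ is a polynomial of degree at most $h-1$. After increasing $j_0$, Lemma 2(b) therefore gives

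$$
m(B)\ge c\,2^{jh}\quad\text{almost surely under }Q_j^+. \tag{14}
$$

If $h$ is odd and $m$ is not $\rho^h$, it likewise gives $m(B)\le-c2^{jh}$ under $Q_j^-$.

For $j_0\le J\le\infty$, put $\nu_J=\eta\sum_{j=j_0}^J2^{-j\kappa}Q_j^+$. By Lemma 2(a), its data density $u_J$ is at most $c_0$ for some $\eta>0$ that does not depend on $J$. By Proposition 3,

$$
Q^{(J)}=P^{u_J}+\nu_J\in\mathcal M(P).
$$

The law $Q^*=Q^{(\infty)}$ dominates $\nu_\infty$, so (14) gives the lower bound in (a).

For finite $J$, $m(B)$ is integrable under $Q^{(J)}$. The integral of $m$ against $P^{u_J}$ is bounded uniformly in $J$. Hence

$$
\mathbb E_{Q^{(J)}}m(B)\ge c\sum_{j=j_0}^J2^{j(h-\kappa)}-C,
$$

which diverges when $h\ge\kappa$. Using $Q_j^-$ gives divergence to $-\infty$ in the stated odd cases. Since $I(m)$ is an interval, (b) follows. If $B$ is bounded under $P$, then $|B|\le C2^J$ under $Q^{(J)}$. Taking the largest $J$ with $C2^J\le x$ gives the lower bounds in (c). $\square$

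**Proof of Proposition 1.** The arguments for Design 3 in Lemma 1 and Proposition 2 never use the presence of $X_t$. In every design they give $Q(|B_*|\ge x)\le Cx^{-(n+1)}$ for $Q\in\mathcal M(P)$. The identified set is thus bounded when $n\ge1$. When $n=0$, we have $\kappa=1$ in every design, and Lemma 2 holds for every slope vector. The construction in the preceding proof then drives $\mathbb E(e'B)$ to either infinity. $\square$

**Proof of Proposition 4.** Apply Lemma 2 with the cube $[-\bar w/2,\bar w/2]^L$ and with $e$ selecting $\beta_1$. To the data from $Q_j^\pm$, add independent errors that are uniform on $[-s,s]$, where $s=\min(s_0,\bar w/2)$. The observed density $u_j$ vanishes outside $\mathcal K$ and is at most $(2s)^{-L}$, whatever the value of $j$.

Give this population the weight $\eta=c_0(2s)^L$, and let the rest of the population follow $P^{\eta u_j}$ with no measurement error. The combined law belongs to the enlarged model and has observed law $P_W$. Its mean of $\beta_1$ is $\eta\,\mathbb E_{Q_j^\pm}\beta_1+O(1)$, which tends to $\pm\infty$. Mixing gives every real value. $\square$

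**Proof of Theorem 2.** (a) I treat upper bounds, since the same argument applies to $-m$. Every regular upper bound is at least $\sup I(m)$ by condition 3. Fix $\eta>0$.

*Step 1: truncation.* Let $\bar m$ be $m$ clipped to a large bounded interval. By (7), for any $x\ge1$ the interval can be chosen so that $|m-\bar m|\le CS^h\mathbf 1(S\ge x)$, with $C$ independent of $x$. Put

$$
g_1=CH\widehat S^{\,h}\mathbf 1(\widehat S\ge x).
$$

By Proposition 2(a), $\mathbb E_Q|m-\bar m|\le\mathbb E_Q\,g_1$ for all $Q\in\mathcal M$. By Proposition 2(b) and $2h<\kappa$, $g_1$ is square integrable under $P$, and $\mathbb E_P\,g_1\le\eta$ for large $x$. For such $x$,

$$
\bar U:=\sup_{Q\in\mathcal M(P)}\mathbb E_Q\,\bar m\le\sup I(m)+\eta .
$$

*Step 2: semicontinuity.* Let $\mathsf d$ be the Wasserstein distance of order one. Convergence in $\mathsf d$ implies weak convergence and uniform integrability of $|W|$. Also, $\mathsf d(Q_W,P_W)$ is the supremum of $\mathbb E_Q\,g-\mathbb E_P\,g$ over 1-Lipschitz functions $g$ (Villani, 2009, Chapter 6). I claim that, for some $\Lambda<\infty$,

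$$
\sup_{Q\in\mathcal M}\big\{\mathbb E_Q\,\bar m-\Lambda\,\mathsf d(Q_W,P_W)\big\}\le\bar U+\eta. \tag{15}
$$

Suppose not. Since $\bar m$ is bounded, there are $Q_k\in\mathcal M$ whose data marginals converge to $P_W$ in $\mathsf d$ and for which $\mathbb E_{Q_k}\bar m>\bar U+\eta$.

Let $\varsigma(W)$ be the smallest singular value of the $T\times d$ regressor matrix $R$. By (8) and $T\ge d$, $\det(R'R)$ is a nonzero polynomial in $w$, so $\varsigma>0$ almost surely under $P$. Moreover, $\mathbb E_{Q_k}(\varsigma|B|)\le\sum_t\mathbb E_{Q_k}|Y_t|\le C$ by Jensen's inequality. Therefore

$$
\limsup_kQ_k(|B|>y)\le P(\varsigma\le y^{-1/2})+Cy^{-1/2},
$$

which tends to zero as $y\to\infty$. The sequence is tight, and a subsequence converges weakly to a law $Q_\infty$ with data marginal $P_W$.

By Fatou's lemma, $R_t'B$ is integrable under $Q_\infty$. Let $\phi$ be a continuous, compactly supported function of the variables conditioned on in (3). Then $\phi R_t'B$ is bounded and continuous, and $\phi Y_t$ is uniformly integrable along the sequence. Hence $\mathbb E_{Q_\infty}(\phi\varepsilon_t)=0$, so $Q_\infty\in\mathcal M(P)$. But $\mathbb E_{Q_\infty}\bar m\ge\bar U+\eta$, a contradiction. This proves (15).

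*Step 3: duality.* This step follows the minimax approach used in martingale transport by Beiglböck, Henry-Labordère and Penkner (2013). I use the following case of Fan's (1953) theorem. If $\mathcal G$ is compact and convex, $\mathcal M$ is convex, and a real function $F(g,Q)$ is affine in each argument and continuous in $g$, then $\min_g\sup_QF=\sup_Q\min_gF$.

Let $\mathcal G$ be the set of $\Lambda$-Lipschitz functions on $\mathbb R^L$ that vanish at zero. It is compact under locally uniform convergence. Take $F(g,Q)=\mathbb E_Q\,\bar m-\mathbb E_Q\,g+\mathbb E_P\,g$, which is continuous in $g$ by dominated convergence. The left side of (15) is $\sup_Q\min_gF$. Hence some $g_2\in\mathcal G$ has $F(g_2,Q)\le\bar U+\eta$ for every $Q\in\mathcal M$. Put

$$
g=g_1+g_2-\mathbb E_P\,g_2+\bar U+\eta .
$$

Then condition 3 holds with $\Phi$ the identity. Assumption 1 gives $\mathbb E_P|W|^2<\infty$, so $g$ is square integrable under $P$. Finally, $\mathbb E_P\,g\le\sup I(m)+3\eta$.

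(b) Suppose that $(g,\Phi)$ defines a regular upper bound. Take the laws $Q_j^+$ from (14), with data densities $u_j$. For large $J$, put

$$
s_j=J^{-3/4}2^{-j\kappa/2},\qquad s=\sum_{j=j_0}^Js_j,\qquad Q=(1-s)P+\sum_{j=j_0}^Js_jQ_j^+ .
$$

Then $Q\in\mathcal M$, and $s\to0$ as $J\to\infty$. By Assumption 2, $Q_W\ll P_W$ and $\int_{\mathcal K}|g|^2\,dw<\infty$. By Lemma 2(a),

$$
\int\Big(\sum_js_ju_j\Big)^2dw=\sum_js_j^2\int u_j^2\,dw\le C\sum_js_j^2\,2^{j\kappa}\le CJ^{-1/2}.
$$

The Cauchy–Schwarz inequality gives $\mathbb E_Q\,g\to\mathbb E_P\,g$, so $\Phi(\mathbb E_Q\,g)$ has a finite limit. On the other hand, (14) and $2h\ge\kappa$ give

$$
\mathbb E_Q\,m(B)\ge cJ^{-3/4}\sum_{j=j_0}^J2^{j(h-\kappa/2)}-C\ge cJ^{1/4}-C .
$$

This contradicts condition 3 for large $J$. $\square$
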